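\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\KL}{\operatorname{KL}}

\title{Residual-Signature Dynamics:\\ Feature Selection in Two-Layer Networks for Arbitrary Training Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yao, Liu, Lu and Xu showed that the gradient of a two-layer network with small weights is dominated by a quadratic field built from the training distribution. Their theorem requires exactly uniform pair marginals, which excludes typical sampled or corrupted tables. We remove this requirement and prove dominance along the exact cross-entropy gradient flow. At large width $D$ and initialization scale $D^{-\gamma}$, $1/3<\gamma<1/2$, the network first fits the maximum-entropy distribution that has the pair marginals of the data. Every neuron then follows the field of what is left over, the \emph{residual signature}. Apart from the endpoint $1/3$, this range of $\gamma$ cannot be enlarged. We determine when the first neuron escapes, find the critical weight decay with its leading constant, and show that the neuron is a nearly optimal rank-one approximation of the residual signature. For modular addition, polynomial width gives a single frequency with aligned phases at every fixed data fraction and every fixed noise ratio below one. For multiplication modulo an odd prime, the first feature is the Legendre symbol.
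\end{abstract}

\section{Introduction}

Networks trained on modular addition develop neurons that carry one Fourier frequency each \citep{nanda,gromov}. \citet{wang} trace this structure back to the data. Their main result (their Theorem~1) says that at small weights the gradient is dominated by a quadratic field whose coefficients are conditional statistics of the data, called probability signatures. For the full addition table this field decouples in the Fourier basis.

That theorem describes the gradient at one parameter value, and it assumes that all three pair marginals of the data are exactly uniform. Deleting or corrupting one entry of the table breaks the assumption. For an activation such as GELU, the gradient then has a term that is linear in the weights, and at small weights this term exceeds the quadratic one. Their noise estimate (their Theorem~2) reflects the difficulty: at weight scale $\eps$, its main term has order $\eps^2$ and its bound on the fluctuation has order $\eps$.

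We show that a wide network removes the linear term by itself, while its neurons barely move. The forward description becomes
\[
\text{data}\ \Longrightarrow\ \text{maximum-entropy fit}\ \Longrightarrow\ \text{residual signature}\ \Longrightarrow\ \text{first feature}.
\]
We prove the following, for the untruncated flow with both layers trained.
\begin{itemize}
\item \textbf{Dominance without uniform marginals.} For every distribution with nonzero residual signature $R$, the field of $R$ governs all neurons until the first one escapes (Theorem~\ref{thm:dom}). No algebraic structure is assumed.
\item \textbf{A sharp threshold and the first feature.} The critical weight decay for this escape is $\sigma''(0)\|R\|D^{-\gamma}\sqrt{\tfrac23\log D}$, and every neuron that grows nearly maximizes the cubic form of $R$ (Theorem~\ref{thm:first}).
\item \textbf{Sampled and corrupted tables.} We compute $R$ to leading order for a noisy random part of any Latin square (Theorem~\ref{thm:noise}). This proves frequency selection for sampled, noisy modular addition and XOR at polynomial width.
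\end{itemize}

\section{Related Work}

\textbf{Modular arithmetic.}
Probability signatures are due to \citet{yao}. The closest work is \citet{wang}. From it we take the model, the view of weight decay as a survival threshold, and the time change that removes weight decay from a quadratic field. \citet{he1} analyze phase alignment and frequency competition for the quadratic activation. \citet{he2} treat all finite groups, using the complete clean table, the quadratic activation and a projected flow with small logits. In that setting they describe every neuron and the final predictor, which we do not. \citet{tian} shows that Fourier local maxima of a single-neuron energy survive subsampling, which is a local stability statement. He also observes that a real character has larger energy than a complex one. These works do not identify the driving tensor for a general distribution, or follow the exact flow from random weights on a sampled table with corrupted labels.

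\textbf{Small initialization.}
Early directional convergence in homogeneous networks is proved by \citet{kumar}. \citet{rawal} study escape times in deep nonlinear networks, and \citet{yarotsky} study random activation clocks in diagonal tensor models. \citet{kunin} propose that dormant neurons maximize their correlation with the residual left by the active neurons, and they prove this for diagonal linear networks. Our splitting of one neuron into norm and direction is standard in this literature. In our regime the residual is produced jointly by all the small neurons, through a lazy fit in the sense of \citet{chizat}. For Gaussian regression, \citet{damian} subtract the linear part of the target by preprocessing, and \citet{berthier} study the learning of successive degrees on separate time scales.

\textbf{Maximum entropy.}
The maximum-entropy table with given pair marginals is the classical model of no three-way interaction \citep{good,csiszar}. Its degenerate cases are described by \citet{fienberg}. For a sampled Latin square it is a fractional triangle decomposition. We construct it by iterated correction, an approach used for such decompositions by \citet{kwan}.

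\section{Preliminaries}

\subsection{Settings}
Let $\Omega$ have $P\ge2$ elements. The training distribution $\pi$ is any probability distribution on triples $(x,y,z)\in\Omega^3$, with inputs $x,y$ and label $z$. Let $\mu$ be its $(x,y)$-marginal. We write $|\cdot|$ for Euclidean and Frobenius norms.

\textbf{Model.} Neuron $d$ is $\theta_d=(u_d,v_d,w_d)\in\R^{3P}$. The logits and the fitted distribution are
\[
f(x,y,z)=\sum_{d=1}^D w_{d,z}\,\sigma(u_{d,x}+v_{d,y}),\qquad
q_f(x,y,z)=\mu(x,y)\operatorname{softmax}\bigl(f(x,y,\cdot)\bigr)_z .
\]
The activation is $C^3$ near zero, with $\sigma(0)=0$, $c_1=\sigma'(0)\ne0$ and $c_2=\sigma''(0)>0$. GELU and SiLU qualify. The case $c_2<0$ reduces to this one by changing the signs of $\sigma$ and $w$. With $L$ the cross-entropy under $\pi$, training is
\[
\dot\theta_d=-\nabla_{\theta_d}L-\lambda\theta_d,\qquad
\theta_d(0)\sim\mathcal N(0,\eps^2I)\ \text{independently},\qquad \eps=D^{-\gamma}.
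\]

\subsection{Residual signatures}
Let $\pi_*$ be the distribution of largest entropy among those with the same $(x,y)$-, $(x,z)$- and $(y,z)$-marginals as $\pi$. The \emph{residual signature} and its field are
\[
R=\pi-\pi_*,\qquad R[u,v,w]=\sum_{x,y,z}R(x,y,z)u_xv_yw_z,\qquad Q(\theta)=c_2\nabla_\theta R[u,v,w].
\]
Let $\|R\|$ be the maximum of $R[u,v,w]$ over unit vectors. Let $\|R\|_\flat\ge\|R\|$ be the largest operator norm of the three $P\times P^2$ unfoldings of $R$. For $R\neq0$, the \emph{alignment} of a neuron is
\[
\cA(\theta)=\frac{3\sqrt3\,R[u,v,w]}{\|R\|\,|\theta|^3}\in[-1,1].
\]
It equals $1$ exactly when $|u|=|v|=|w|$ and a positive multiple of $u\otimes v\otimes w$ is a best rank-one approximation of $R$.

A matrix $a=[a^{(1)}\ a^{(2)}]\in\R^{P\times2P}$ defines \emph{additive logits} $f_a(x,y,z)=a^{(1)}_{zx}+a^{(2)}_{zy}$. Let $B\ge1$ be the least number such that, for every integer $j\ge2$, some $a$ satisfies
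\[
|a|\le B\log j,\qquad \KL(\pi_*\|q_{f_a})\le j^{-2}.
\]
This number is finite for every $\pi$, even when the best additive fit lies at infinity (Appendix~\ref{app:flow}). The width we need is measured by
\[
\mathfrak c(\pi)=\frac{\|R\|_\flat^2}{\|R\|^2}\log P+\log\frac{2B}{\|R\|}.
\]
In all our applications $\mathfrak c(\pi)=O(\log P)$.

Let $\Lambda\in\R^{P\times2P}$ consist of the $(z,x)$- and $(z,y)$-marginals of $\pi-q_f$. Write $p=(u,v)$, so that $\theta=(p,w)$, and put $\widehat\Lambda\theta=(\Lambda^\top w,\Lambda p)$.

\begin{proposition}[Gradient flow]\label{prop:flow}
For every $\pi$, we have $\dot\theta_d=-\lambda\theta_d+c_1\widehat\Lambda\theta_d+Z(\theta_d)$, where
\[
|Z(\theta)|\le C|\theta|^2,\qquad |Z(\theta)-Q(\theta)|\le C\bigl(\|q_f-\pi_*\|_1+|\theta|\bigr)|\theta|^2
\]
for $|\theta|\le1/C$. The constant $C$ depends only on $\sigma$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:flow}.

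If the pair marginals are uniform, then $\pi_*$ is uniform. At fixed $D$ and $P$, weights of size $\eps$ then give $|\Lambda|\le2\|q_f-\pi_*\|_1=O(\eps^2)$, and Proposition~\ref{prop:flow} becomes Theorem~1 of \citet{wang}. In general $q_f$ starts far from $\pi_*$, and the work is to control $\Lambda$ and $q_f-\pi_*$ along the trajectory.

\section{Theoretical Analysis}

Fix $\kappa\in(0,1/6)$, $\delta\in(0,1/100)$ and $K\ge1$. Define the escape time, the critical decay and a clock by
\[
\tau=\inf\bigl\{t:\max_d|\theta_d(t)|\ge D^{-\kappa}\bigr\},\qquad
\lambda_*=c_2\|R\|\,\eps\sqrt{\tfrac23\log D},\qquad
s(t)=\lambda_*\int_0^te^{-\lambda t'}dt'.
\]
Since $\kappa$ may be arbitrarily small, escape means growth from scale $D^{-\gamma}$ to an arbitrarily small negative power of $D$.

\begin{theorem}[Dominance of the residual signature]\label{thm:dom}
Let $1/3<\gamma<1/2$. There are $C_0,c>0$, depending only on $\sigma,\gamma,\kappa,\delta,K$, with the following property. Let $P$ and $\pi$ be arbitrary with $R\ne0$, let $\log D\ge C_0\mathfrak c(\pi)$, and let $0\le\lambda\le K\lambda_*$. Put $t_{\rm end}=\min(\tau,K/\lambda_*)$. With probability at least $1-D^{-c}$, there is a function $b\ge0$ such that, for all $d$ and all $t\le t_{\rm end}$,
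\begin{equation}\label{eq:dom}
\bigl|\dot\theta_d+\lambda\theta_d-Q(\theta_d)\bigr|\le b(t)|\theta_d|+D^{-c}\|R\|\,|\theta_d|^2,
\qquad \int_0^{t_{\rm end}}b(t)\,dt\le D^{-c}.
\end{equation}
Moreover, $\|q_{f(t)}-\pi_*\|_1\le D^{-c}$ for $D^{-c}/\lambda_*\le t\le t_{\rm end}$.
\end{theorem}

So the linear term, which may dominate at time zero, has a vanishing total effect on each neuron. Its lasting effect is on the logits, where it replaces the uniform prediction by that of $\pi_*$.

\subsection{The first feature derived from the signature}

\begin{theorem}[Threshold and first feature]\label{thm:first}
The constants and the event in Theorem~\ref{thm:dom} can be chosen so that the following also hold for all $t\le K/\lambda_*$.
\begin{enumerate}
\item[(i)] If $s(t)\le1-\delta$, then $t<\tau$ and $\max_d|\theta_d(t)|\le5\delta^{-1}\eps e^{-\lambda t}\sqrt{P+\log D}$.
\item[(ii)] If $s(t)\ge1+\delta$, then $\tau<t$.
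\item[(iii)] If $t\le\tau$ and $|\theta_d(t)|\ge\eps D^\kappa$, then $\cA(\theta_d(t))\ge1-\delta$.
\end{enumerate}
\end{theorem}
Both theorems are proved in Appendices~\ref{app:conv}--\ref{app:main}. We call a neuron as in (iii) \emph{grown}. A neuron that escapes at time $\tau\le K/\lambda_*$ is grown.

Since $s(\infty)=\lambda_*/\lambda$, the threshold is $\lambda_*$. If $\lambda\le(1-2\delta)\lambda_*$ and $K$ is large in terms of $\delta$, a neuron escapes, and $|s(\tau)-1|\le\delta$. If $\lambda\ge(1+2\delta)\lambda_*$, the decaying bound in (i) holds on all of $[0,K/\lambda_*]$.

Both restrictions on $\gamma$ are needed.

\begin{proposition}[Range of the initialization scale]\label{prop:window}
Fix $\pi$ with $R\ne0$, and let $\lambda=0$, $\gamma>\kappa$ and $c>0$. Suppose that either $\gamma<1/3$, or $\gamma\ge1/2$ and the label is non-uniform conditionally on some value of $x$ or of $y$. Then the probability that \eqref{eq:dom} holds tends to $0$ as $D\to\infty$.
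\end{proposition}
\emph{Proof.} See Appendix~\ref{app:window}.

\subsection{Estimation of noise}
Let $F:\Omega^2\to\Omega$ be a Latin square, such as a group operation. Its full table has residual signature
$R^F(x,y,z)=P^{-2}(\mathbf 1_{z=F(x,y)}-1/P)$.
Keep each pair independently with probability $\rho$. Replace each kept label, independently with probability $\alpha$, by a uniform label. Let $\pi$ be the empirical distribution.

\begin{theorem}[Residual signature of a noisy table]\label{thm:noise}
Fix $\rho\in(0,1]$ and $\alpha\in[0,1)$. For all large $P$ and every Latin square $F$, with probability at least $1-P^{-10}$,
\[
\|R-(1-\alpha)R^F\|\le P^{-3/2-1/21},\qquad \|R\|_\flat\le C_\rho P^{-3/2},\qquad B\le P^2 .
\]
The same holds when the numbers of kept and replaced entries are fixed at their rounded means.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:noise}.

\section{Applications of the Residual Signature}
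In this section $1/3<\gamma<1/2$, $0\le\lambda\le K\lambda_*$, $P$ is large, and $D\ge P^{C_1}$. The exponent $C_1$ depends on the fixed parameters but not on $P$. Each statement holds with probability at least $1-P^{-10}-D^{-c}$. The proofs are in Appendix~\ref{app:cor}.

\subsection{Modular addition with missing and corrupted labels}
Let $\hat u_k=P^{-1/2}\sum_xu_xe^{-2\pi\mathrm ikx/P}$.

\begin{corollary}[Dominant frequency and phase alignment]\label{cor:add}
Sample addition modulo an odd $P$ with any fixed $\rho\in(0,1]$ and $\alpha\in[0,1)$. Then the conclusions of Theorems~\ref{thm:dom} and~\ref{thm:first} hold, with
\[
\lambda_*=\bigl(1+O(P^{-1/21})\bigr)\,c_2(1-\alpha)\,D^{-\gamma}\sqrt{\frac{\log D}{3P^3}} .
\]
Every grown neuron has a frequency $k\ne0$ such that
\[
\frac{2|\hat u_k|^2}{|u|^2},\ \frac{2|\hat v_k|^2}{|v|^2},\ \frac{2|\hat w_k|^2}{|w|^2}\ \ge1-40\delta,
\qquad \cos(\arg\hat u_k+\arg\hat v_k-\arg\hat w_k)\ge1-4\delta .
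\]
\end{corollary}
To leading order, the threshold is proportional to the clean fraction and does not depend on the data fraction.

\subsection{Other operations: XOR and multiplication}

\begin{corollary}\label{cor:other}
The conclusions of Theorems~\ref{thm:dom} and~\ref{thm:first} also hold in the following two cases.
\begin{enumerate}
\item[(i)] XOR on $\{0,1\}^{\log_2P}$, sampled with fixed $\rho,\alpha$ as above. Here $\|R\|=(1-\alpha+o(1))P^{-3/2}$. For every grown neuron, the components of $u,v,w$ along one common nonconstant Hadamard vector carry at least $1-4\delta$ of $|\theta|^2$.
\item[(ii)] The full table of multiplication modulo an odd prime $P$, including zero. Here $\|R\|=\sqrt{P-1}/P^2$. For every grown neuron, the components of $u,v,w$ along the Legendre symbol carry at least $1-4\delta$ of $|\theta|^2$.
\end{enumerate}
\end{corollary}
In case (ii) the maximum-entropy correction changes the answer. The cubic Taylor term of $-L$ at the origin contains $u_0^2w_0$ with coefficient $c_2(P-1)/(2P^2)$, which exceeds $\|R\|$ by a factor of order $\sqrt P$. That term points to a neuron that detects zero. The additive fit cancels it, and the neurons that grow detect quadratic residues.

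\section{Conclusion and Discussion}
Uniform marginals are not needed for a signature description of early feature learning. The network fits the marginals first, and the remaining three-way interaction determines the escape time, the critical weight decay and the first feature.

\textbf{Limitations.} The results stop at the first escape or at time $K/\lambda_*$. They say nothing about later features or test accuracy, and they do not exclude a much later escape when $\lambda>\lambda_*$. The exponent $C_1$ is large and has not been optimized. The main experiments of \citet{wang} use Adam and $\gamma=1/2$, and lie outside our theorems. ReLU and the endpoint $\gamma=1/3$ are not covered.

\begin{thebibliography}{99}\small
\bibitem[Banach(1938)]{banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7, 1938.
\bibitem[Berthier et~al.(2023)]{berthier} R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055.
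\bibitem[Chizat et~al.(2019)]{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Csisz\'ar(1975)]{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 1975.
\bibitem[Damian et~al.(2022)]{damian} A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}, 2022.
\bibitem[Fienberg and Rinaldo(2012)]{fienberg} S. Fienberg, A. Rinaldo. Maximum likelihood estimation in log-linear models. \emph{Ann. Statist.} 40, 2012.
\bibitem[Good(1963)]{good} I. J. Good. Maximum entropy for hypothesis formulation, especially for multidimensional contingency tables. \emph{Ann. Math. Statist.} 34, 1963.
\bibitem[Gromov(2023)]{gromov} A. Gromov. Grokking modular arithmetic. arXiv:2301.02679.
\bibitem[He et~al.(2026a)]{he1} J. He, L. Wang, S. Chen, Z. Yang. On the mechanism and dynamics of modular addition: Fourier features, lottery ticket, and grokking. arXiv:2602.16849.
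\bibitem[He et~al.(2026b)]{he2} J. He, L. Wang, F. Zhang, S. Chen, Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993.
\bibitem[Kumar and Haupt(2024)]{kumar} A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. Preprint, 2024.
\bibitem[Kunin et~al.(2025)]{kunin} D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. \emph{NeurIPS}, 2025. arXiv:2506.06489.
\bibitem[Kwan et~al.(2022)]{kwan} M. Kwan, A. Sah, M. Sawhney, M. Simkin. Substructures in Latin squares. arXiv:2202.05088.
\bibitem[Ledoux(2001)]{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem[Nanda et~al.(2023)]{nanda} N. Nanda, L. Chan, T. Lieberum, J. Smith, J. Steinhardt. Progress measures for grokking via mechanistic interpretability. \emph{ICLR}, 2023.
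\bibitem[Pisier(1986)]{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem[Rawal and DeWeese(2026)]{rawal} D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
\bibitem[Tian(2025)]{tian} Y. Tian. Provable scaling laws of feature emergence from learning dynamics of grokking. arXiv:2509.21519.
\bibitem[Tropp(2015)]{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem[Wang et~al.(2026)]{wang} Y. Wang, J. Yao, L. Liu, P. Lu, Z.-Q. J. Xu. Probability-signature dynamics: unpacking modular addition learning within two-layer networks. arXiv:2610.11833.
\bibitem[Yao and Xu(2025)]{yao} J. Yao, Z.-Q. J. Xu. Probability signature: bridging data semantics and embedding structure in language models. Preprint, 2025.
\bibitem[Yarotsky et~al.(2026)]{yarotsky} D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
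\end{thebibliography}

\appendix
\section{Proofs and Additional Details}

\subsection{Calculation of the gradient flow}\label{app:flow}
A \emph{pair sum} is a function $\phi_1(x,y)+\phi_2(x,z)+\phi_3(y,z)$. The pair marginals of $R$ vanish, so $R$ is orthogonal to every pair sum.

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Put $\tilde\sigma(h)=\sigma(h)-c_1h$. Since $\nabla_fL=q_f-\pi$, the equation holds with
\[
Z(\theta)=\sum_{x,y,z}(\pi-q_f)(x,y,z)\,\nabla_\theta\bigl[w_z\tilde\sigma(u_x+v_y)\bigr].
\]
Each gradient in the sum has norm $O(|\theta|^2)$. It differs by $O(|\theta|^3)$ from the gradient of $\frac{c_2}2w_z(u_x+v_y)^2$. Write $\pi-q_f=R+(\pi_*-q_f)$ and use $\|R\|_1\le2$. The terms $w_zu_x^2$ and $w_zv_y^2$ are pair sums, so only $c_2u_xv_yw_z$ contributes against $R$.
\end{proof}

\textbf{Finiteness of $B$.} Let $\mathcal S$ be the support of $\pi_*$. Every distribution with the pair marginals of $\pi$ is supported in $\mathcal S$, because $-x\log x$ has infinite slope at $0$. By Lagrange multipliers, $\pi_*=e^\phi$ on $\mathcal S$ for some pair sum $\phi$. The linear program that maximizes the mass outside $\mathcal S$ under the marginal constraints has value $0$. Its dual gives a pair sum $\psi\ge\mathbf 1_{\mathcal S^c}$ with $\langle\pi_*,\psi\rangle=0$, so $\psi=0$ on $\mathcal S$.

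Take the logits $\phi-t\psi$ with $t\ge0$ and drop their $(x,y)$-part, which does not affect the softmax. The result is additive, and
\begin{equation}\label{eq:B}
\KL(\pi_*\|q_{f_a})=\sum_{\mu(x,y)>0}\mu(x,y)\log\frac{\sum_ze^{\phi-t\psi}}{\mu(x,y)}\le P^3e^{\|\phi\|_\infty-t}.
\end{equation}
The choice $t=\|\phi\|_\infty+3\log P+2\log j$ shows that $B<\infty$.

\textbf{Two Lyapunov functions.} Write $f=f_a+g$, where
\[
a=c_1\sum_dw_dp_d^\top,\qquad g(x,y,z)=\sum_dw_{d,z}\tilde\sigma(u_{d,x}+v_{d,y}).
\]
Put $\cK=\KL(\pi_*\|q_f)$ and $\cE=\|q_f-\pi_*\|_1$. Pinsker's inequality gives $\cE^2\le2\cK$. As a function of $f$, $\cK$ is convex with gradient $q_f-\pi_*$. Its second derivative in a direction $g$ is an average of variances, and is at most $\|g\|_\infty^2$.

Define $\{\theta,\theta'\}=wp'^\top+w'p^\top$ and $X_d=-\lambda\theta_d+Z(\theta_d)$. Differentiation gives
\begin{align}
\dot a&=c_1^2\Bigl(\Lambda\sum_dp_dp_d^\top+\sum_dw_dw_d^\top\Lambda\Bigr)+\Xi,\qquad \Xi=c_1\sum_d\{X_d,\theta_d\},\label{eq:a}\\
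\dot\cK&\le-\langle\Lambda,\dot a\rangle+\cE\|\dot g\|_\infty
=-c_1^2\sum_d|\widehat\Lambda\theta_d|^2-\langle\Lambda,\Xi\rangle+\cE\|\dot g\|_\infty,\label{eq:K}\\
\|g\|_\infty&\le C\sum_d|\theta_d|^3,\qquad
\|\dot g\|_\infty\le C\sum_d\bigl(|\Lambda|+\lambda+|\theta_d|\bigr)|\theta_d|^3.\label{eq:g}
\end{align}
Both $f_a$ and the log-partition function are pair sums. Hence $L=\cK-\langle R,g\rangle+\text{const}$, and
\begin{equation}\label{eq:energy}
\frac d{dt}\Bigl(\cK-\langle R,g\rangle+\frac\lambda2\sum_d|\theta_d|^2\Bigr)=-\sum_d|\dot\theta_d|^2 .
\end{equation}

\subsection{Conventions and tools}\label{app:conv}
Set
\[
\omega=\min(1-2\gamma,3\gamma-1),\qquad \eta=\frac{\min(\delta,\kappa,\omega)}{1000},\qquad \beta=\frac{\eta^2}{160},\qquad c=\frac\beta5,
\]
\[
M=D\eps^2,\qquad r=\sqrt{2\log D},\qquad \nu=c_2\|R\|/\sqrt3 .
\]
Then $D^\omega\le M\le D^{1/3}$, $M\eps\le D^{-\omega}$ and $\lambda_*=\nu\eps r$.

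If no $C_0$ worked with this $c$, there would be a sequence of counterexamples with $\log D/\mathfrak c(\pi)\to\infty$. It therefore suffices to prove Theorems~\ref{thm:dom} and~\ref{thm:first} eventually along any sequence with this property. Along it, $P$, $B$ and $1/\nu$ are $D^{o(1)}$. We write $X\prec Y$ for $X\le D^{o(1)}Y$, uniformly in time and in $d$. Thus $\lambda_*\prec\eps\prec\lambda_*$. In Appendices~\ref{app:conv}--\ref{app:main}, constants $C,c'>0$ depend only on $\sigma,\gamma,\kappa,\delta,K$, and never on $P$ or $\pi$.

We use four standard facts. Here $G,G'$ are independent standard Gaussian vectors.
\begin{enumerate}
\item[(T1)] A real symmetric trilinear form satisfies $\sup|S(\xi_1,\xi_2,\xi_3)|=\sup|S(\xi,\xi,\xi)|$, with suprema over Euclidean unit vectors \citep{banach}.
\item[(T2)] If a closed set has Gaussian measure at least $1/2$, the distance from $G$ to it is at least $t$ with probability at most $e^{-t^2/2}$. A real $\ell$-Lipschitz function of $G$ has variance at most $\ell^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$ \citep{ledoux}.
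\item[(T3)] If $N$ is a seminorm and $\Psi:\R^n\to\R^n$ is $\ell$-Lipschitz with $\E\Psi(G)=0$, then $\E N(\Psi(G))\le\frac\pi2\E N(\nabla\Psi(G)G')\le\frac\pi2\ell\,\E N(G)$. The first inequality is that of Maurey and Pisier \citep{pisier}. The second follows from Jensen's inequality: given $G$, the vector $\ell G'$ has the law of $\nabla\Psi(G)G'$ plus an independent centered Gaussian.
\item[(T4)] For $P\times P$ matrices $B_i$, $\E\|\sum_iG_iB_i\|_{\rm op}\le\sqrt{2v\log(2P)}$, where $v$ is the larger of $\|\sum B_iB_i^\top\|_{\rm op}$ and $\|\sum B_i^\top B_i\|_{\rm op}$ \citep[Theorem~4.1.1]{tropp}.
\end{enumerate}

Let $S$ be the symmetric trilinear form on $\R^{3P}$ with $S(\theta,\theta,\theta)=\cA(\theta)|\theta|^3$. By (T1) it has norm $1$. Fix a unit vector $\xi_*$ with $\cA(\xi_*)=1$. Write $S(\xi,\xi')$ for the vector $S(\xi,\xi',\cdot)$, so that $Q(\theta)=\nu S(\theta,\theta)$. Define the seminorm
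\[
N(\xi)=\|S(\xi,\cdot,\cdot)\|_{\rm op}\le|\xi| .
\]
Each nonzero block of $S(G,\cdot,\cdot)$ is a constant times a Gaussian series in the slices of $R/\|R\|$. So (T4) gives
\begin{equation}\label{eq:mean}
\E N(G)\le C\,\frac{\|R\|_\flat}{\|R\|}\sqrt{\log P}=o(r).
\end{equation}
Finally, rescale the neurons by $\theta_d(t)=\eps r\,e^{-\lambda t}\xi_d(s(t))$. Then $\xi_d(0)$ has the law of $G/r$, and the equation $\dot\theta=-\lambda\theta+Q(\theta)$ becomes $d\xi/ds=S(\xi,\xi)$.

\subsection{The initialization}\label{app:init}
A typical $\xi_d(0)$ may have large Euclidean norm, but by \eqref{eq:mean} it is small in $N$. We show that it usually stays small in $N$, and that every neuron starts within distance about $1$ of such a point.

Let $\Pi$ be the Euclidean projection onto the closed convex set $\{N\le\eta\}$, and put $H(\xi)=S(\Pi\xi,\Pi\xi)$. Since $S(\xi,\xi)-S(\xi',\xi')=S(\xi+\xi',\xi-\xi')$, the field $H$ is $2\eta$-Lipschitz. Let $Y_s$ be its flow. Then $Y_s(0)=0$, and $Y_s-\mathrm{id}$ is $5\eta$-Lipschitz for $0\le s\le2$. Define
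\[
\cG=\{\xi:N(Y_s(\xi))\le\eta\text{ for }0\le s\le2\},\qquad
\cB=\{d:\xi_d(0)\in\cG\},\qquad \bar\xi_d(s)=Y_s(\xi_d(0)).
\]
For $s\le 2$, trajectories of $Y_s$ that start in $\cG$ solve $\xi'=S(\xi,\xi)$.

\begin{lemma}\label{lem:init}
With probability at least $1-D^{-c}$, the following hold.
\begin{enumerate}
\item[(I1)] For all $d$, $|\xi_d(0)|\le\sqrt{3P}/r+2$ and $\operatorname{dist}(\xi_d(0),\cG)\le1+\eta$.
\item[(I2)] At most $D^{1-5\beta}$ neurons lie outside $\cB$, and at most $D^{135\eta}$ have $\operatorname{dist}(\xi_d(0),\cG)\ge1-67\eta$.
\item[(I3)] Some $\xi_d(0)$ lies in $\cG+(1-\eta)\xi_*$.
\item[(I4)] $\|M^{-1}\sum_d\theta_d(0)\theta_d(0)^\top-I\|_{\rm op}\le D^{-2/5}$. Moreover, for all $s\in[0,2]$,
\[
\tfrac12I\preceq\frac{r^2}D\sum_{\cB}\bar\xi_d\bar\xi_d^\top\preceq2I,\qquad
\frac{r^2}D\sum_{\cB}H(\bar\xi_d)H(\bar\xi_d)^\top\preceq I,
\]
\[
\Bigl|\sum_{\cB}\{\bar\xi_d,\bar\xi_d\}\Bigr|+\Bigl|\sum_{\cB}\{H(\bar\xi_d),\bar\xi_d\}\Bigr|\prec D^{1-5\beta}.
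\]
\end{enumerate}
\end{lemma}

\begin{proof}
Changing the signs of two of $u,v,w$ preserves $S$, $N$ and the Gaussian law. These maps therefore commute with $\Pi$, $H$ and $Y_s$. Their only common fixed vector is $0$, so $\bar\xi_d$ and $H(\bar\xi_d)$ have mean zero. Changing the signs of $u$ and $v$ reverses the bracket, so $\{\bar\xi_d,\bar\xi_d\}$ and $\{H(\bar\xi_d),\bar\xi_d\}$ also have mean zero.

By (T3) and \eqref{eq:mean},
\[
\E\sup_{s\le2}N(Y_s(G/r))\le\frac{\E N(G)}r+\int_0^2\E N\bigl(H(Y_s(G/r))\bigr)ds\le\frac{2\,\E N(G)}r\le\frac\eta2 .
\]
The supremum is $(2/r)$-Lipschitz in $G$. Applying (T2) twice gives
\[
\PP(G/r\notin\cG)\le e^{-\eta^2r^2/32}=D^{-10\beta},\qquad
\PP(\operatorname{dist}(G/r,\cG)\ge t)\le D^{-t^2}.
\]
Also $\PP(|G|>\sqrt{3P}+2r)\le D^{-4}$. A union bound and Markov's inequality give (I1) and (I2), with failure probability $O(D^{-5\beta})$.

For (I3), put $h=(1-\eta)r\xi_*$. Shifting the Gaussian density gives
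\[
\PP(G\in r\cG+h)\ge e^{-|h|^2/2}\,\PP\bigl(G\in r\cG,\ \langle G,h\rangle\le0\bigr)\ge\tfrac14D^{-(1-\eta)^2}.
\]
So (I3) fails with probability at most $\exp(-D^\eta/4)$.

For (I4), first sum over all $d$. By the variance bound in (T2), the eigenvalues of $r^2\E\bar\xi_d\bar\xi_d^\top$ lie between $(1-5\eta)^2$ and $(1+5\eta)^2$. Those of $r^2\E H(\bar\xi_d)H(\bar\xi_d)^\top$ are at most $9\eta^2$. Each matrix entry in question, and its Lipschitz constant in $s$, is at most $C|G|^2$. Restricting to $|G|\le\sqrt{3P}+2r$ makes this bound $D^{o(1)}$ and changes the means by at most $D^{-2+o(1)}$. By Hoeffding's inequality, each empirical average is then within $D^{-0.45}$ of its mean, except with probability $\exp(-D^{0.1-o(1)})$. Take a union bound over the entries and over a grid in $s$ of mesh $1/D$. Finally, removing the neurons outside $\cB$ changes each average by at most $D^{-5\beta+o(1)}$.
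\end{proof}

\subsection{Dynamics of one neuron}\label{app:one}

\begin{lemma}\label{lem:one}
Let $s_1\le1+50\eta$. Suppose that $\xi:[0,s_1]\to\R^{3P}$ satisfies $|\xi|\le D$ and
\[
|\xi'-S(\xi,\xi)|\le\tilde b(s)|\xi|+e_0|\xi|^2,\qquad \int_0^{s_1}\tilde b\,ds+e_0\prec D^{-\beta/4},
\]
with $\tilde b,e_0\ge0$. Let $\zeta(s)=Y_s(\zeta_0)$, where $\zeta_0\in\cG$ and $|\zeta_0|\prec1$. Put $k=\xi-\zeta$.
\begin{enumerate}
\item[(a)] If $k(0)=0$, then $|k|\prec D^{-\beta/4}$.
\item[(b)] If $k(0)=(1-\eta)\xi_*$, then $s_1<1+50\eta$.
\item[(c)] If $|k(0)|\le1+\eta$, then $1/|k(s)|\ge1-17\eta-s$. If in addition $|k(s_0)|\ge1/\eta$ for some $s_0$, then
\[
|k(0)|\ge1-67\eta,\qquad \cA(k(s_0))\ge1-90\eta,\qquad s_1-s_0\le3/|k(s_0)| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $S(\xi,\xi)-S(\zeta,\zeta)=S(k,k)+2S(\zeta,k)$ and $|S(\zeta,k)|\le\eta|k|$. While $|k|\le1$, this gives $|k'|\le2|k|+D^{o(1)}(\tilde b+e_0)$. Gr\"onwall's inequality proves (a).

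Put $\ell=1/|k|$ and $A=\cA(k)$. Where $\ell\le4$ we have $|\xi|\prec|k|$, so
\[
|k'-S(k,k)|\le h(s)|k|+e_1|k|^2 .
\]
Here $h=2\eta+D^{o(1)}\tilde b$ has $\int_0^{s_1} h\le5\eta$, and $e_1\prec D^{-\beta/4}$. Let $\hat k=k/|k|$, and let $\Pi_\perp$ project orthogonally to $k$. Then $A'=3\langle S(\hat k,\hat k),\Pi_\perp k'\rangle/|k|$, and the part $S(k,k)$ of $k'$ contributes a nonnegative amount to this. Hence, where $\ell\le4$,
\begin{equation}\label{eq:polar}
|\ell'+A|\le h\ell+e_1,\qquad A'\ge-3(h+e_1|k|).
\end{equation}

\emph{Persistence.} We claim that if $\ell(s')\le3$ and $A(s')\ge3/4$, then $\ell<4$ and $A\ge A(s')-16\eta$ on $[s',s_1]$. As long as $\ell\le4$ and $A\ge1/2$, \eqref{eq:polar} gives $\ell'\le h\ell$ and $(\log|k|)'\ge|k|/3-h$. The first bound yields $\ell\le3e^{5\eta}<4$. The second, with $|k|\le2D$, yields $\int|k|=O(\log D)$. So $A\ge A(s')-15\eta-o(1)>1/2$, and the claim follows by continuity.

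In (b), persistence applies with $s'=0$ and $A(0)=1$. Integrating \eqref{eq:polar} gives
\[
0<\ell(s_1)\le1+2\eta-(1-16\eta)s_1+21\eta,
\]
so $s_1<1+50\eta$.

In (c), put $\tilde\ell=\min(\ell,3)$, so that $\tilde\ell(0)\ge1-\eta$. Let $A^*(s)\in[0,1]$ be the supremum of $\max(A,0)$ over the times up to $s$ at which $\ell<3$, or $0$ if there are none. By \eqref{eq:polar},
\[
\tilde\ell(s)\ge\tilde\ell(0)-sA^*(s)-16\eta .
\]
This proves the first assertion. If $\ell(s_0)\le\eta$, it also gives $\tilde\ell(0)\le1+67\eta$, and hence the bound on $|k(0)|$. It further gives $A^*(s_0)\ge(1-18\eta)/(1+50\eta)>1-68\eta$. By persistence, $A\ge1-90\eta$ on $[s_0,s_1]$. There $\ell'\le-\frac12+h\ell$, and $\ell>0$ forces $s_1-s_0\le2e^{5\eta}\ell(s_0)\le3\ell(s_0)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:dom} and~\ref{thm:first}}\label{app:main}
We work on the event of Lemma~\ref{lem:init}. Put
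\[
J(t)=\int_0^t|\Lambda|\,dt',\qquad m(t)=\max_d|\theta_d(t)|,\qquad \cK_1=M\eps D^{-\omega/2}.
\]
The main task is to show that $J$ stays small. We bound it separately during the additive fit, the plateau and the escape.

\medskip\noindent\textbf{Step 1: the additive fit.}
Let $t_1$ be the first time at which $\cK\le\cK_1$. We claim that
\begin{equation}\label{eq:step1}
t_1\le D^{-\omega}/\eps,\qquad J(t_1)\prec D^{-\omega},\qquad
|\theta_d(t)-\theta_d(0)|\prec\eps D^{-\omega}\quad(t\le t_1).
\end{equation}
Assume $t_1>0$. Choose $a_\circ$ with $|a_\circ|\le B':=B\log D$ and $\cK(f_{a_\circ})\le D^{-2}$. By (I4), $|a(0)|\prec MD^{-2/5}\le D^{-1/15}$. By \eqref{eq:g}, $\|g(0)\|_\infty=o(1)$. Hence $\cK(0)\le\log P+1$.

Let $t'\le\min(t_1,D^{-\omega}/\eps)$ be maximal such that $J\le D^{-\omega/2}$ and $|a-a_\circ|\le B'+1$ on $[0,t']$. On this interval, Proposition~\ref{prop:flow} and Gr\"onwall's inequality give $|\theta_d|\le2|\theta_d(0)|\prec\eps$ and
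\begin{equation}\label{eq:move}
|\theta_d(t)-\theta_d(0)|\prec\eps\,(J(t)+\eps t).
\end{equation}
Consequently $\|g\|_\infty+|\Xi|\prec M\eps$ and $\|M^{-1}\sum_d\theta_d\theta_d^\top-I\|_{\rm op}\prec D^{-\omega/2}$.

By Taylor's formula and Pinsker's inequality,
\[
\cK(f_{a_\circ}+g)\le D^{-2}+\sqrt2D^{-1}\|g\|_\infty+\tfrac12\|g\|_\infty^2\le\cK_1/2 .
\]
Convexity now gives $\langle\Lambda,a_\circ-a\rangle\ge\cK-\cK_1/2\ge\cK/2$. Therefore
\begin{equation}\label{eq:low}
|\Lambda|\ge\frac{\cK}{2(B'+1)}\ge\eps D^{\omega/2-o(1)} .
\end{equation}
With this lower bound, \eqref{eq:a} and \eqref{eq:g} give
\begin{equation}\label{eq:lazy}
|\dot a-2c_1^2M\Lambda|\prec D^{-\omega/2}M|\Lambda|,\qquad \|\dot g\|_\infty\prec D^{-\omega/2}M|\Lambda|^2 .
\end{equation}
By \eqref{eq:K} and \eqref{eq:low},
\[
\dot\cK\le-c_1^2M|\Lambda|^2\le-\frac{c_1^2M}{2(B'+1)}\,|\Lambda|\,\cK .
\]
Dividing by $\cK$ and integrating yields $J(t')\le CB'M^{-1}\log(\cK(0)/\cK_1)\prec1/M\le D^{-\omega}$.

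Since $\langle a-a_\circ,\Lambda\rangle\le0$, \eqref{eq:lazy} shows that $|a-a_\circ|$ increases by at most $D^{-\omega/2+o(1)}MJ(t')=o(1)$. By \eqref{eq:low}, $t'\le J(t')/\min|\Lambda|\prec D^{-3\omega/2}/\eps$. So none of the three auxiliary bounds is attained at $t'$, and $t'=t_1$. Together with \eqref{eq:move}, this proves \eqref{eq:step1}.

\medskip\noindent\textbf{Step 2: the continuity argument.}
Let $T$ be the largest $t\le K/\lambda_*$ with $s(t)\le1+50\eta$. Then $T\ge1/\lambda_*$, and $t_1<\min(T,\tau)$ by \eqref{eq:step1}. Let $t_3\le\min(T,\tau)$ be maximal such that
\begin{equation}\label{eq:boot}
J\le D^{-\beta/4}\quad\text{and}\quad\cE\le D^{-\beta/4}\qquad\text{on }[t_1,t_3].
\end{equation}
We will improve both bounds. Put $b=|c_1||\Lambda|+Cm(t)\mathbf 1_{t\le t_1}$. By Proposition~\ref{prop:flow} and \eqref{eq:step1}, on $[0,t_3]$,
\begin{equation}\label{eq:field}
|\dot\theta_d+\lambda\theta_d-Q(\theta_d)|\le b|\theta_d|+CD^{-\beta/4}|\theta_d|^2,\qquad\int_0^{t_3}b\prec D^{-\beta/4}.
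\end{equation}
After rescaling, each $\xi_d$ satisfies the hypothesis of Lemma~\ref{lem:one}, with $s_1=s(t_3)$, $\tilde b\,ds=b\,dt$ and $e_0=CD^{-\beta/4}/\nu$. Take for $\zeta_0$ a point of $\cG$ nearest to $\xi_d(0)$. Since $e^{-K}\le e^{-\lambda t}\le1$, Lemmas~\ref{lem:init} and~\ref{lem:one} give the following on $[0,t_3]$.
\begin{enumerate}
\item[(C1)] For $d\in\cB$, $|\xi_d-\bar\xi_d|\prec D^{-\beta/4}$. Hence $c'MI\preceq\sum_\cB\theta_d\theta_d^\top\preceq CMI$, and $\sum_\cB|\widehat\Lambda\theta_d|^2$ lies between two constant multiples of $M|\Lambda|^2$.
\item[(C2)] All but at most $D^{135\eta}$ neurons satisfy $|\theta_d|\prec\eps$ throughout.
\item[(C3)] If $|\theta_d(t)|\ge\eps D^\beta$, then $\cA(\theta_d(t))\ge1-\delta$ and $t_3-t\prec1/|\theta_d(t)|$.
\end{enumerate}
For (C3), note that such a neuron has $|\xi_d|\ge D^{\beta-o(1)}$ while $|\zeta|\prec1$. Thus $|k|\ge1/\eta$ and $|\xi_d-k|=o(|k|)$, and Lemma~\ref{lem:one}(c) applies.

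At time $t_1$, the quantity differentiated in \eqref{eq:energy} is at most $D^{o(1)}M\eps$. By \eqref{eq:g} and (C2),
\begin{equation}\label{eq:E}
\cK(t)+\int_{t_1}^t\sum_d|\dot\theta_d|^2\prec M\eps+D^{135\eta}m(t)^3\qquad(t_1\le t\le t_3).
\end{equation}
Since $m\le D^{-\kappa}$, we get $\cE^2\prec D^{-\omega}+D^{-2\kappa}$. This improves the second bound in \eqref{eq:boot}.

\medskip\noindent\textbf{Step 3: the plateau.}
Let $t_2$ be the first time at which $m=\eps D^\beta$, or $t_3$ if that comes earlier. On $[t_1,t_2]$, (C2), \eqref{eq:g} and \eqref{eq:E} give
\begin{equation}\label{eq:plateau}
\cE\prec D^{-\omega/2},\qquad\|\dot g\|_\infty\prec M\eps(|\Lambda|+\eps).
\end{equation}
The crude bound $|\Xi|\prec M\eps$ is too weak over this long interval. We use the cancellation in (I4), keeping the constants in Gr\"onwall's inequality independent of $P$.

For $d\in\cB$, put $\bar\theta_d=\eps re^{-\lambda t}\bar\xi_d(s(t))$. Its time derivative is $\bar X_d=-\lambda\bar\theta_d+Q(\bar\theta_d)$. Define
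\[
\Delta^2=M^{-1}\sum_\cB|\theta_d-\bar\theta_d|^2 .
\]
By \eqref{eq:step1}, $\Delta(t_1)\prec D^{-\omega}$. By (C1), $\nu N(\theta_d+\bar\theta_d)\le(2\eta+o(1))\lambda_*$. So Proposition~\ref{prop:flow} and \eqref{eq:plateau} give
\begin{equation}\label{eq:X}
|X_d-\bar X_d|\le C\lambda_*|\theta_d-\bar\theta_d|+\eps^2D^{-\omega/2+o(1)}\qquad(d\in\cB).
\end{equation}
Decompose
\[
\Xi/c_1=\sum_{d\notin\cB}\{X_d,\theta_d\}+\sum_\cB\{\bar X_d,\bar\theta_d\}
+\sum_\cB\{X_d-\bar X_d,\theta_d\}+\sum_\cB\{\theta_d-\bar\theta_d,\bar X_d\}.
\]
By (I2), the first sum has norm $\prec D^{1-5\beta}(\eps D^\beta)^3=M\eps D^{-2\beta}$. By (I4), the second has norm $\prec M\eps D^{-5\beta}$. For the last two, use
\[
\Bigl|\sum_d\{\chi_d,\chi'_d\}\Bigr|\le2\Bigl(\sum_d|\chi_d|^2\Bigr)^{1/2}\Bigl\|\sum_d\chi'_d\chi_d'^\top\Bigr\|_{\rm op}^{1/2},
\]
which follows from $|AA'|\le|A|\,\|A'\|_{\rm op}$ for matrices. We combine it with \eqref{eq:X}, (C1), and the bound $\sum_\cB\bar X_d\bar X_d^\top\preceq C\lambda_*^2MI$ from (I4). The result is
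\[
|\Xi|\le C\lambda_*M\Delta+M\eps D^{-2\beta+o(1)} .
\]
Insert this, (C1) and \eqref{eq:plateau} into \eqref{eq:K}. Young's inequality gives
\[
\dot\cK\le-c'M|\Lambda|^2+C\lambda_*^2M\Delta^2+M\eps^2D^{-4\beta+o(1)} .
\]
Integrate, using $\cK\ge0$ and $\cK(t_1)\le\cK_1$. Since $T\le K/\lambda_*\prec1/\eps$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:J2}
(J(t)-J(t_1))^2\le T\int_{t_1}^t|\Lambda|^2\le C\lambda_*\int_{t_1}^t\Delta^2+D^{-4\beta+o(1)} .
\end{equation}
On the other hand, $\frac d{dt}(\theta_d-\bar\theta_d)=c_1\widehat\Lambda\theta_d+X_d-\bar X_d$. By (C1) and \eqref{eq:X},
\[
\Delta(t)\le C(J(t)-J(t_1))+C\lambda_*\int_{t_1}^t\Delta+D^{-\omega/2+o(1)} .
\]
Squaring and using \eqref{eq:J2}, we obtain $\Delta(t)^2\le C\lambda_*\int_{t_1}^t\Delta^2+D^{-4\beta+o(1)}$. Because $\lambda_*T\le K$, Gr\"onwall's inequality gives $\Delta\prec D^{-2\beta}$. Then \eqref{eq:J2} gives $J(t_2)\prec D^{-2\beta}$.

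\medskip\noindent\textbf{Step 4: the escape.}
Suppose $t_2<t_3$, and put $m_j=2^j\eps D^\beta$. Let $I_j$ run from the first time at which $m=m_j$ to the first time at which $m=m_{j+1}$, cut off at $t_3$. At most $O(\log D)$ such intervals, all with $m_j\le1$, cover $[t_2,t_3]$. By (C3), $|I_j|\prec1/m_j$.

For $d\in\cB$ we have $c_1\widehat\Lambda\theta_d=\dot\theta_d-X_d$ and $|X_d|\prec\eps^2$. So (C1) gives $|\Lambda|^2\prec M^{-1}\sum_d|\dot\theta_d|^2+\eps^2$. Apply the Cauchy--Schwarz inequality, and \eqref{eq:E} at the right end of $I_j$:
\[
\int_{I_j}|\Lambda|\prec\Bigl(\frac\eps{m_j}+\frac{D^{135\eta}m_j^2}M\Bigr)^{1/2}+\frac\eps{m_j}\prec D^{-\beta/2}.
\]
Thus $J(t_3)\prec D^{-\beta/2}$, which improves the first bound in \eqref{eq:boot}.

\medskip\noindent\textbf{Step 5: conclusion.}
Neither bound in \eqref{eq:boot} is attained, so $t_3=\min(T,\tau)$. Apply Lemma~\ref{lem:one}(b) to the neuron in (I3), with $\zeta_0=\xi_d(0)-(1-\eta)\xi_*$. It gives $s(t_3)<1+50\eta$. Hence $t_3=t_{\rm end}$, and Theorem~\ref{thm:first}(ii) holds.

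Theorem~\ref{thm:dom} now follows from \eqref{eq:step1}, \eqref{eq:boot} and \eqref{eq:field}, because $c<\beta/4$ and $1/\|R\|=D^{o(1)}$. Theorem~\ref{thm:first}(iii) follows from (C3). If $t\le t_{\rm end}$ and $s(t)\le1-\delta$, then Lemma~\ref{lem:one}(c) and (I1) give
\[
|\xi_d|\le|k|+|\zeta|\le2/\delta+2(\sqrt{3P}/r+4).
\]
This implies the bound in Theorem~\ref{thm:first}(i). That bound is smaller than $D^{-\kappa}$, so no such time equals $\tau$. This proves (i). \qed

\subsection{Proof of Proposition~\ref{prop:window}}\label{app:window}
Here $\pi$ is fixed, constants may depend on it, and statements about the initialization hold with probability tending to one. We have $\max_d|\theta_d(0)|\le2\eps r$. Given the input weights, each initial logit is a centered Gaussian of variance at most $CD\eps^4r^2$. So $\|f(0)\|_\infty\le D^{1/2-2\gamma+o(1)}$.

Suppose that \eqref{eq:dom} holds, and put $t_0=1/(20\lambda_*)$. Then $|\dot\theta_d|\le b|\theta_d|+2\nu|\theta_d|^2$. Gr\"onwall's inequality gives $|\theta_d|\le2|\theta_d(0)|$ on $[0,t_0]$. Hence $t_0<\tau$, and
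\begin{equation}\label{eq:w}
|\theta_d(t)-\theta_d(0)|\le C|\theta_d(0)|\bigl(D^{-c}+t|\theta_d(0)|\bigr)\qquad(t\le t_0).
\end{equation}

Let $\gamma<1/3$. A positive fraction of the neurons satisfy $|\theta_d(0)/\eps-\xi_*|\le1/10$, and so $|Q(\theta_d(0))|\ge\nu\eps^2/2$. By \eqref{eq:w}, they move by $o(\eps)$. Then \eqref{eq:dom} gives $\theta_d(t_0)-\theta_d(0)=t_0Q(\theta_d(0))+o(\eps/r)$, which has norm at least $\eps/(50r)$. The loss therefore decreases by
\[
\int_0^{t_0}\sum_d|\dot\theta_d|^2\ge t_0^{-1}\sum_d|\theta_d(t_0)-\theta_d(0)|^2\ge D^{1-3\gamma-o(1)} .
\]
This exceeds $L(0)\le\log P+2\|f(0)\|_\infty$, contradicting $L\ge0$.

Let $\gamma\ge1/2$. On $[0,1]$, \eqref{eq:w} shows that the logits change by at most $CD\eps^2r^2(D^{-c}+\eps r)=o(1)$. So $\Lambda(t)=\Lambda_0+o(1)$, where $\Lambda_0$ is its value at $f=0$. By assumption $\Lambda_0\ne0$. Some neuron has $|\widehat\Lambda_0\theta_d(0)|\ge\frac12\|\Lambda_0\|_{\rm op}|\theta_d(0)|$. By Proposition~\ref{prop:flow} and \eqref{eq:w}, the left side of \eqref{eq:dom} for this neuron is at least a fixed positive multiple of $|\theta_d|$ on $[0,1]$. This contradicts $\int b\le D^{-c}$. \qed

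\subsection{Proof of Theorem~\ref{thm:noise}}\label{app:noise}
Here constants may depend on $\rho$. Every event below fails with probability smaller than any power of $1/P$. Fixing the two counts at their rounded means amounts to conditioning on an event of probability at least a constant times $P^{-2}$. So it suffices to treat independent sampling.

Let $n(x,y,z)$ indicate that $(x,y)$ is kept with label $z$. Then $\E n=\rho P^2\bar\pi$, where $\bar\pi=P^{-3}+(1-\alpha)R^F$ has uniform pair marginals. Let $n_1(x,y)$, $n_2(x,z)$, $n_3(y,z)$ be the sums of $n$ over the missing variable. Put
\[
A_i=P^2n_i\Big/\sum n,\qquad \pi_0=P^{-3}A_1A_2A_3 .
\]
The matrices $A_i/P^2$ are the pair marginals of $\pi$. We will show that $\pi_*$ is close to $\pi_0$. Norms $\|\cdot\|_{L^j}$ refer to uniform averages, and $\|X\|_\square$ is the maximum of $X[u,v,w]$ over $u,v,w\in[-1,1]^P$.

\medskip\noindent\textbf{Step 1: concentration.} With $h=C\log P$, the following hold.
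\begin{enumerate}
\item[(a)] All entries satisfy $n_i\le\log P$ and $A_i\le h$. Every row and column average of each $A_i$ is $1+O(hP^{-1/2})$.
\item[(b)] $\|\pi-\bar\pi\|_\square\le CP^{-1/2}$.
\item[(c)] All entries of $\avg_zA_2A_3$, $\avg_yA_1A_3$ and $\avg_xA_1A_2$ are $1+O(h^2P^{-1/2})$.
\item[(d)] The sums $\sum_xn_2^2$, $\sum_yn_3^2$, $\sum_{y,z}n\,n_3$ and $\sum_{x,z}n\,n_2$ are at most $3P$, for every value of the free variable.
\end{enumerate}

Each entry of $n_i$ is a sum of independent Bernoulli variables of total mean $\rho$, so it is at least $j$ with probability at most $1/j!$. Each row or column sum is such a sum with mean $\rho P$, so Chernoff's bound gives (a). For fixed sign vectors, $n[u,v,w]$ is a sum of $P^2$ independent terms in $[-1,1]$. Hoeffding's inequality and a union bound over $8^P$ choices give $\|n-\E n\|_\square\le3P^{3/2}$. This gives $\sum n=\rho P^2+O(P^{3/2})$ and (b).

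For (c), the terms of $\sum_yn_1(x,y)n_3(y,z)$ depend on different columns of the table, so they are independent. Their means are $\rho^2+(1-\rho)\E n(x,y,z)$, with total $\rho^2P+O(1)$. Truncate them at $\log P$, which changes the total mean by $o(1)$, and apply Hoeffding's inequality. The sum over $x$ is symmetric. For the sum over $z$, write
\[
\sum_zn_2(x,z)n_3(y,z)=\sum_{y'}\sum_zn(x,y',z)\,n_3(y,z),
\]
and condition on column $y$, assumed to satisfy the count bounds just proved. The terms indexed by $y'$ are then independent and lie in $[0,\log P]$. Their total mean is $\rho\sum_zn_3(y,z)+O(\log P)$, and Hoeffding's inequality applies again.

Each sum in (d) has $P$ independent terms, one for each row or column of the table, and each term has mean at most $2$. Truncation at $\log^2P$ and Hoeffding's inequality give (d).

By (b), we have $|\avg(A_i-1)\,\phi\otimes\phi'|\le CP^{-1/2}$ for all $\phi,\phi'\in[-1,1]^P$. Let $\mathcal T$ be the averaging operator with kernel $A_i-1$, or its transpose. It has norm at most $CP^{-1/2}$ from $L^\infty$ to $L^1$, and at most $h$ from $L^1$ to $L^\infty$. Split a function of unit $L^8$ norm at height $P^{1/4}$. The upper part has $L^1$ norm at most $P^{-1/4}$. The image of the lower part has $L^1$ norm at most $CP^{-1/4}$ and $L^\infty$ norm at most $h$. Hence
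\begin{equation}\label{eq:L8}
\|\mathcal T\|_{L^8\to L^8}\le ChP^{-1/32}.
\end{equation}

\medskip\noindent\textbf{Step 2: construction of $\pi_*$.}
For a triple $\phi=(\phi_1,\phi_2,\phi_3)$, let $\Sigma\phi$ be its pair sum. Define
\[
\vartheta_1(x,y)=\avg_zA_2A_3e^{\Sigma\phi}-1,
\]
and define $\vartheta_2,\vartheta_3$ symmetrically. If $\vartheta=\vartheta(\phi)$ vanishes, then $\pi_0e^{\Sigma\phi}$ has the pair marginals of $\pi$.

Since $\avg_yA_1=\avg_zA_2$, for every $\phi$ we have
\[
\avg_yA_1\vartheta_1=\avg_zA_2\vartheta_2=:\vartheta_X(x).
\]
Define $\vartheta_Y$ and $\vartheta_Z$ likewise. These three functions have the same mean $\bar\vartheta$. Define a correction $\chi$ by
\[
\chi_1=\vartheta_1-\tfrac12(\vartheta_X+\vartheta_Y)+\tfrac13\bar\vartheta,
\]
and symmetrically for $\chi_2,\chi_3$. Then $\|\chi\|_{L^8}\le Ch\|\vartheta\|_{L^8}$, where the norm of a triple is the largest norm of a component.

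Write $\approx$ for equality up to an $L^8$ error of at most $Ch^3P^{-1/32}\|\vartheta\|_{L^8}$. By (c), $\avg_zA_2A_3\chi_1\approx\chi_1$. Applying \eqref{eq:L8} for each fixed $x$, and then using (a) and \eqref{eq:L8} again, we get
\[
\avg_zA_2A_3\chi_2\approx\avg_zA_2\chi_2\approx\vartheta_X-\tfrac12\vartheta_X-\tfrac12\bar\vartheta+\tfrac13\bar\vartheta=\tfrac12\vartheta_X-\tfrac16\bar\vartheta .
\]
Similarly, $\avg_zA_2A_3\chi_3\approx\frac12\vartheta_Y-\frac16\bar\vartheta$. Adding the three relations gives $\avg_zA_2A_3\,\Sigma\chi\approx\vartheta_1$. The other two components are symmetric.

If $\|\phi\|_\infty,\|\chi\|_\infty\le P^{-1/5}$, then $|e^{\Sigma\phi-\Sigma\chi}-e^{\Sigma\phi}+\Sigma\chi|\le CP^{-1/5}|\Sigma\chi|$. So $\vartheta(\phi-\chi)\approx0$, and for large $P$,
\[
\|\vartheta(\phi-\chi)\|_{L^8}\le\tfrac12\|\vartheta(\phi)\|_{L^8}.
\]
Iterate $\phi\mapsto\phi-\chi$ from $\phi=0$. By (c), $\|\vartheta(0)\|_{L^8}\le Ch^2P^{-1/2}$. Matrices satisfy $\|\cdot\|_\infty\le P^{1/4}\|\cdot\|_{L^8}$. By induction, the $j$th correction has sup norm at most $C2^{-j}h^3P^{-1/4}$, and these bounds sum to less than $P^{-1/5}$. The iteration therefore converges to some $\phi$ with $\vartheta(\phi)=0$ and $\|\phi\|_\infty\le P^{-1/5}$.

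Put $q=\pi_0e^{\Sigma\phi}$. Any $q'$ with the pair marginals of $\pi$ is supported where $A_1A_2A_3>0$, and there $\log q$ is a pair sum. So the entropy of $q$ minus that of $q'$ equals $\KL(q'\|q)\ge0$. Hence
\begin{equation}\label{eq:star}
\pi_*=\pi_0e^{\Sigma\phi}=\pi_0\bigl(1+O(P^{-1/5})\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: the three bounds.}
On its support, $\log\pi_*$ is a pair sum with entries $O(\log P)$. Use \eqref{eq:B} with $\psi=\sum_i\mathbf 1_{A_i=0}$. This gives $|a|\le CP(\log P+\log j)$, so $B\le P^2$.

The Gram matrix of each unfolding of $n$ has nonnegative entries. By (a) and (d), its row sums are at most $3P$. Hence $\|\pi\|_\flat\le CP^{-3/2}$. By \eqref{eq:star} and (d),
\[
\|\pi_*\|_\flat^2\le|\pi_*|^2\le CP^{-6}\sum_z\Bigl(\sum_xn_2^2\Bigr)\Bigl(\sum_yn_3^2\Bigr)\le CP^{-3}.
\]
This proves the bound on $\|R\|_\flat$.

Finally, put $X=R-(1-\alpha)R^F=(\pi-\bar\pi)-(\pi_*-P^{-3})$. Write
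\[
A_1A_2A_3-1=(A_1-1)A_2A_3+(A_2-1)A_3+(A_3-1),
\]
and in each term fix the variable missing from the centered factor. Then (a) and (b) give $\|\pi_0-P^{-3}\|_\square\le Ch^2P^{-1/2}$. With (b) and \eqref{eq:star}, it follows that $\|X\|_\square\le CP^{-1/5}$.

All pair marginals of the entrywise absolute value of $X$ are at most $Ch/P^2$. So every slice of $X$ has operator norm at most $Ch/P^2$. Let $u,v,w$ have Euclidean norm $\sqrt P$, and split each at height $t$. The three lower parts together contribute at most $t^3\|X\|_\square$ to $X[u,v,w]$. An upper part has $\ell^1$ norm at most $P/t$, so a term containing one contributes at most $(P/t)(Ch/P^2)P$. With $t=P^{1/20}$ we obtain $\|X\|\le ChP^{-3/2-1/20}\le P^{-3/2-1/21}$. \qed

\subsection{Proof of the corollaries}\label{app:cor}
Let $F$ be the operation of an abelian group of order $P$. With the unitary Fourier transform, the convolution theorem gives
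\[
R^F[u,v,w]=P^{-3/2}\sum_{k\ne0}\hat u_k\hat v_k\overline{\hat w_k}.
\]
Let $|\theta|=1$, and let $E_k$ be the squared norm of the part of $\theta$ on the frequencies $\{k,-k\}$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:F}
3\sqrt3P^{3/2}R^F[u,v,w]\le\sum_{k=-k\ne0}E_k^{3/2}+2^{-1/2}\sum_{\{k,-k\}:\,k\ne-k}E_k^{3/2}.
\end{equation}
Equality holds for one frequency with equal amplitudes and aligned phases. Hence $P^{3/2}\|R^F\|$ equals $1$ if there is a nontrivial real character, and equals $2^{-1/2}$ otherwise.

For a sampled table, Theorem~\ref{thm:noise} therefore gives
\[
\|R\|=(1+O(P^{-1/21}))(1-\alpha)\|R^F\|,\qquad \mathfrak c(\pi)=O(\log P).
\]
So Theorems~\ref{thm:dom} and~\ref{thm:first} apply when $D\ge P^{C_1}$. For large $P$, every grown neuron has alignment at least $1-2\delta$ with respect to $R^F$.

\emph{Addition.} By \eqref{eq:F}, $\sum E_k^{3/2}\ge1-2\delta$. Since $\sum E_k\le1$, some $k$ has $E_k\ge1-4\delta$. The other frequencies contribute at most $(4\delta)^{3/2}\le2\delta$ to the alignment. Writing $e_u=2|\hat u_k|^2$, and similarly $e_v$ and $e_w$, we obtain
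\[
\sqrt{27e_ue_ve_w}\,\cos(\arg\hat u_k+\arg\hat v_k-\arg\hat w_k)\ge1-4\delta .
\]
Both factors are at most $1$, so both are at least $1-4\delta$. As $e_ve_w\le1/4$, this forces $e_u\ge1/10$. Since $|u|^2\le e_u+4\delta$, we get $e_u/|u|^2\ge1-40\delta$. The same argument applies to $v$ and $w$. This proves Corollary~\ref{cor:add}.

\emph{XOR.} All characters are real, and they are the Hadamard vectors. As before, some $E_k\ge1-4\delta$.

\emph{Multiplication.} Consider any distribution with the pair marginals of the table. Its inputs with $xy=0$ must have label $0$, and they use up all the mass of that label. On the nonzero block the marginals are uniform, so $\pi_*$ is uniform there. Thus $R$ is $(P-1)^2/P^2$ times the residual signature of the cyclic group $\mathbb F_P^\times$, extended by zero.

This group has exactly one nontrivial real character, the Legendre symbol. So $\|R\|=\sqrt{P-1}/P^2$. On the nonzero block, each unfolding has Gram matrix $P^{-4}((P-1)I-\mathbf 1\mathbf 1^\top)$, so $\|R\|_\flat=\|R\|$. The additive logits $t\,\mathbf 1_{z=0}(2\cdot\mathbf 1_{x=0}+2\cdot\mathbf 1_{y=0}-1)$ have $\cK\le Pe^{-t}$, so $B=O(P)$. Hence $\mathfrak c(\pi)=O(\log P)$.

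If a grown neuron has a share $E$ of its squared norm along the Legendre symbol, then \eqref{eq:F} gives $1-\delta\le E+2^{-1/2}(1-E)$. Therefore $E\ge1-4\delta$. \qed

\end{document}
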